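# Approximating Spanning Tree Distributions with Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform spanning tree is the classical example of a tractable distribution that sum-product networks cannot represent efficiently. However, the known lower bounds do not apply to a model that is allowed a fixed error, as any learned model must be. In this paper, we determine the cost of approximating the spanning tree distribution of every weighted graph, up to logarithmic terms in the exponent. The cost is governed by one parameter $w$, which we call the variance width. Every sum-product network with $s$ gates, and every structured circuit with $s$ gates and arbitrary signs, is at total variation distance at least $1-se^{-cw}$ from the distribution, where $c>0$ is universal. Conversely, on a graph with $n$ vertices and $m$ edges, a squared structured circuit with $m\,n^{O(w+\log(2m/\varepsilon))}$ gates achieves error $\varepsilon$. It follows that sum-product networks need size $2^{\Theta(n)}$ on complete graphs and bounded-degree expanders, even for error exponentially close to one. For unweighted bounded-degree graphs of treewidth $k$, we obtain the lower bound $2^{\Omega(k^2/n)}$ and show that its exponent is optimal up to logarithmic factors.

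## 1 Introduction

Distributions over spanning trees are used in dependency parsing (Koo et al., 2007), Bayesian structure learning (Meilă and Jaakkola, 2006), and density estimation (Selvam et al., 2023). Their marginals are determinants and are easy to compute. Most other models with tractable marginals, including hidden Markov models and graphical models of small treewidth, are instances of probabilistic circuits (Darwiche, 2003; Poon and Domingos, 2011). Spanning trees have therefore become a test of how much of tractable modeling these circuits capture.

For exact representation, the answer is negative. Jerrum and Snir (1982) proved an exponential monotone lower bound for the directed spanning tree polynomial. Martens and Medabalimi (2014) showed that sum-product networks need size $2^{\Omega(n)}$ to compute the uniform spanning tree distribution of $K_n$, exactly or as a limit. Chattopadhyay et al. (2022) proved monotone lower bounds for spanning tree polynomials of constant-degree expanders, and for a particular perturbation of the complete-graph polynomial. Zhang et al. (2020) studied exact representations of determinantal point processes, of which spanning trees are a special case.

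Less is known when error is allowed. De Colnet and Mengel (2020) and Leland and Choi (2025) proved size lower bounds for approximation by deterministic circuits. Ambainis et al. (2003) and Göös and Watson (2020) studied the approximate sampling of disjoint sets across a fixed partition of the variables. Another line of work enlarges the model class with negative parameters and squaring (Glasser et al., 2019; Loconte et al., 2024, 2025). To our knowledge, it has remained open whether small circuits can approximate spanning tree distributions to a fixed error, even on $K_n$.

We study this question for arbitrary graphs and weights. The exact bounds cannot answer it, because exact size does not depend on the weights, while suitable weights concentrate the distribution on one tree. We show that the relevant quantity is the variance of the number of tree edges on one side of a cut. A variance of $v$ gives this count only $O(\log(2+v))$ bits of entropy. Nevertheless, we prove that it forces $\Omega(v)$ bits of dependence across the cut.

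This paper makes three contributions:

- We prove a lower bound, exponential in the variance width, for every weighted graph. It holds for error close to one and covers both unstructured monotone circuits and structured circuits with arbitrary signs.
- We construct squared circuits that match this bound on every weighted graph, up to logarithmic terms in the exponent.
- We evaluate the bound on complete graphs, expanders and grids, and determine how large the treewidth of a bounded-degree graph must be to force hardness of approximation.

## 2 Background and Notation

**Notations.** Let $G=(V,E,\omega)$ be a connected graph with $n$ vertices, $m$ edges and positive weights $\omega_e$. Loops and parallel edges are allowed. We identify an edge set with its indicator $x\in\{0,1\}^E$. A *cut* is a partition $(A,B)$ of the edges, and we name it by $A$. For $C\subseteq V$, the set $\partial C$ contains the edges with exactly one endpoint in $C$.

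**Distances.** The Bhattacharyya coefficient is $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. It satisfies
$$1-\mathrm{TV}(P,Q)\le \mathrm{BC}(P,Q),\qquad \mathrm{KL}(P\|Q)\ge-2\ln \mathrm{BC}(P,Q).$$

**Spanning tree distributions.** Let $\mu(T)\propto\prod_{e\in T}\omega_e$ on the spanning trees $T$ of $G$, and let $\mu_A$ be the law of $T\cap A$. Orient the edges arbitrarily. Define $b_u\in\mathbb R^E$ to be $\sqrt{\omega_e}$ on non-loop edges entering $u$, $-\sqrt{\omega_e}$ on those leaving $u$, and zero elsewhere. Let the $n-1$ columns of $U$ be an orthonormal basis of the span of these vectors, and put $Y=UU^\top$. The matrix-tree and transfer current theorems (Burton and Pemantle, 1993; Lyons, 2003) give
$$\mu(T)=\det(U_T)^2\quad(|T|=n-1),\qquad \mathbb E\prod_{e\in T}z_e=\det\big(I+(\operatorname{diag}(z)-I)Y\big).\tag{1}$$
Here $U_T$ is a row submatrix. By (1), $|T\cap A|$ is distributed as a sum of independent Bernoulli variables whose means $\lambda_j$ are the eigenvalues of the principal submatrix $Y_A$. Hence
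$$v(A):=\operatorname{Var}|T\cap A|=\sum_j\lambda_j(1-\lambda_j)=\sum_{e\in A,\,f\in B}Y_{ef}^2.\tag{2}$$
In particular, $v(A)=v(B)\le m/4$.

**Negative association.** A distribution is negatively associated if $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$ whenever $f,g$ depend on disjoint coordinates and are both increasing or both decreasing. Spanning tree distributions have this property (Feder and Mihail, 1992; Lyons, 2003). It is preserved by marginals and independent products (Joag-Dev and Proschan, 1983).

**Probabilistic circuits.** A circuit is a directed acyclic graph of gates with fan-in at most two. Its size is the number of gates, and the *scope* of a gate is the set of variables below it. An input gate is any function of one variable. A sum gate takes a linear combination of gates with equal scopes. A product gate multiplies two gates with disjoint scopes. The output has scope $E$ and must be nonnegative and nonzero. It represents the distribution proportional to it.

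A circuit is *monotone*, or a sum-product network, if all coefficients and input functions are nonnegative. A *vtree* is a rooted binary tree with leaf set $E$, and we identify each node with the set of leaves below it. A circuit is *structured* if all its scopes are nodes of one vtree. Structured circuits may have real or complex parameters. Up to polynomial overhead, they include tree tensor networks, the corresponding Born machines, and sums of squares that share a vtree.

## 3 Bounding Circuit Size with the Variance Width

**Definition 3.1.** The *variance width* of $G$ is
$$w(G)=\min_{\text{vtrees }\mathcal T}\ \max_{A\in\mathcal T}\ v(A).$$

### 3.1 Lower Bound with Product Distributions

We first pass from circuits to product distributions. The monotone case is the usual rectangle decomposition (Martens and Medabalimi, 2014; Bova et al., 2016). The signed case uses a barycentric spanner (Awerbuch and Kleinberg, 2008).

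**Lemma 3.2.** *Suppose a monotone or structured circuit of size $s$ represents $Q$. Then $Q\le\sum_j\alpha_j\otimes\beta_j$ pointwise, where there are at most $s$ terms and each is a product distribution across a cut $A_j$ with $v(A_j)\ge w(G)$.*

It remains to bound
$$\Phi(G,A)=\max_{\alpha,\beta}\ \mathrm{BC}(\mu,\alpha\otimes\beta)^2,$$
where $\alpha$ and $\beta$ are distributions on $\{0,1\}^A$ and $\{0,1\}^B$. Fix $K=1024$.

We begin with graphs that have few edges compared with $v(A)$. Take the $A$-edges of one random tree and the $B$-edges of an independent one. With overwhelming probability, their union leaves some small vertex set disconnected.

**Lemma 3.3.** *There is a universal $c_1>0$ such that, if $m\le K\max\{v(A),1\}$, then $\Phi(G,A)\le e^{-c_1v(A)}$.*

In a general graph, the variance can be spread over many edges and many scales of weight. We concentrate it by making noisy observations of single edges. This is analogous to entanglement concentration (Bennett et al., 1996) and to localization schemes (Chen and Eldan, 2022). The monotonicity of $\Phi$ used below is that of the geometric measure of entanglement (Wei and Goldbart, 2003).

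Let $a_e=\sum_fY_{ef}^2$, where $f$ ranges over the side of the cut opposite to $e$. Then $\sum_ea_e=2v(A)$.

**Lemma 3.4.** *For every edge $e$ there is a random connected graph $G'$ with two possible values. With probability at least $1/4$ it is $G$ with $e$ deleted or contracted. Otherwise it is $G$ with $\omega_e$ doubled or halved. Let $A'$ be the inherited cut, and let $\delta$ be the change in the variance of the cut. Then*
$$\Phi(G,A)\le\mathbb E\,\Phi(G',A'),\qquad |\delta|\le3a_e,\qquad -4a_e^2\le\mathbb E\delta\le0.$$

Some edge has $a_e\le2v/m$, so removing an edge costs $O(v^2/m^2)$ in expected variance. These costs are summable, and most of the variance survives until only $O(v)$ edges remain. A potential function makes this precise.

**Theorem 3.5.** *There is a universal $c_0>0$ such that $\Phi(G,A)\le e^{-c_0v(A)}$ for every weighted graph and every cut.*

In particular, the mutual information between $T\cap A$ and $T\cap B$ is at least $c_0v(A)$. Combining Theorem 3.5 with Lemma 3.2 and the subadditivity of the square root gives the main result, with $c=c_0/2$.

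**Theorem 3.6.** *If a monotone or structured circuit of size $s$ represents $Q$, then $\mathrm{BC}(\mu,Q)\le se^{-cw(G)}$. Consequently,*
$$\mathrm{TV}(\mu,Q)\ge1-se^{-cw(G)},\qquad \mathrm{KL}(\mu\|Q)\ge2cw(G)-2\ln s.$$

### 3.2 Upper Bound via Squared Circuits

By (1), $\mu$ is the square of a Slater determinant. The singular values of such a tensor across a cut are known (Peschel, 2003), as is their connection with number fluctuations (Klich, 2006). Hierarchical truncation (Verstraete and Cirac, 2006; Grasedyck, 2010) then gives a converse.

**Theorem 3.7.** *For $n\ge2$ and $0<\varepsilon<1$, some structured circuit of size $m\,n^{O(w(G)+\log(2m/\varepsilon))}$ represents a distribution $Q$ with $\mathrm{TV}(\mu,Q)\le\varepsilon$. Its output is the square of a real function with the same vtree structure.*

Let $S_\varepsilon(G)$ be the least size of a monotone or structured circuit within total variation $\varepsilon$ of $\mu$. Theorems 3.6 and 3.7 give
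$$c\,w(G)+\ln(1-\varepsilon)\ \le\ \ln S_\varepsilon(G)\ \le\ O\big((w(G)+\log(2m/\varepsilon))\log n\big).$$
Thus, for any fixed $\varepsilon\in(0,1)$, a family of weighted simple graphs has quasi-polynomial approximations if and only if its variance width is polylogarithmic.

This criterion can be checked efficiently. By (2), $w(G)$ is the carving width of the graph on $E$ with weights $Y_{ef}^2$, and carving width has a polynomial-time $O(\log m)$-approximation (Khuller et al., 1994).

## 4 Conditions for Large Variance Width

The next lemmas show that the variance is stable under moderate reweighting, and that cycles using both sides of a cut make it large.

**Lemma 4.1.** *Multiplying each weight by a number in $[1,\kappa]$ changes every $v(A)$, and hence $w(G)$, by a factor of at most $\kappa$.*

**Lemma 4.2.** *Let $G$ have unit weights and maximum degree $\Delta$. Let $b_u^A$ be $b_u$ with the entries outside $A$ set to zero. Then*
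$$2\Delta\,v(A)\ge\sum_{u\in V}\|(I-Y)b_u^A\|^2.$$

Here $I-Y$ is the projection onto the cycle space. Choosing suitable cycles relates the variance width to treewidth.

**Theorem 4.3.** *Let $G$ be a connected simple graph with unit weights, maximum degree $\Delta$ and treewidth $k\ge2$. Then*
$$\frac{k^2}{44\Delta n}\le w(G)\le\frac k4.$$
*If every two adjacent edges lie on a common cycle of length at most $L$, then also $w(G)\ge k/(3\Delta L)$.*

## 5 Examples

In this section, $S^+_\varepsilon(G)\ge S_\varepsilon(G)$ denotes the least size of a sum-product network with error at most $\varepsilon$.

### 5.1 Complete Graphs and Expanders

For $K_n$ with $n\ge3$, we have $Y=\frac1n\sum_ub_ub_u^\top$. So $n^2v(A)$ is the size of the cut $A$ in the line graph of $K_n$, whose Laplacian has spectral gap $n$. Every vtree has a node with $m/3\le|A|\le2m/3$, and for this node
$$v(A)\ge\frac1{n^2}\cdot\frac{n|A||B|}{m}\ge\frac{n-1}{9}.$$
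Bounded-degree expanders have treewidth $\Omega(n)$, so Theorem 4.3 gives $w=\Omega(n)$ for them too.

Every simple graph has an exact monotone circuit of size $3^n\mathrm{poly}(n)$. This is the standard recursion over rooted vertex sets, which splits off the branch containing the smallest non-root vertex. Together with Theorem 3.6 and Lemma 4.1, it gives the following.

**Corollary 5.1.** *For complete graphs and for any family of bounded-degree expanders, with weights in a fixed range $[1,\kappa]$, there is $c'>0$ such that $S^+_\varepsilon=2^{\Theta(n)}$ for all $0\le\varepsilon\le1-e^{-c'n}$.*

On expanders, this is exponential in the number of variables.

### 5.2 Grids

For fixed $d\ge2$, the $d$-dimensional cubic grid with $n$ vertices has treewidth $k=\Theta(n^{1-1/d})$, and Theorem 4.3 applies with $L=6$. Hence $S_\varepsilon\ge2^{\Omega(n^{1-1/d})}$ for every fixed $\varepsilon<1$. The standard dynamic program over partitions of separators is an exact monotone circuit of size $m\,k^{O(k)}$. So approximation saves at most a logarithmic factor in the exponent.

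### 5.3 Graphs on Which Approximation Helps

**Theorem 5.2.** *For all integers $k\ge2$ and $L\ge1$, there is a graph with unit weights, maximum degree three, $n=\Theta(kL)$ vertices and treewidth $\Theta(k)$ such that, for $0<\varepsilon<1$,*
$$S_0\ge2^{\Omega(k)},\qquad S^+_\varepsilon\le n\cdot k^{O\left(1+(k^2/n)\log k+\log(1/\varepsilon)\right)}.$$

Thus the exponent $k^2/n$ from Theorem 4.3 is optimal up to logarithmic factors. For $L=\lceil k\log k\rceil$, exact representation needs size $2^{\Omega(\sqrt{n/\log n})}$, while polynomial size suffices at any fixed error. For unweighted bounded-degree graphs, treewidth starts to force superpolynomial approximation size at $\sqrt n$, up to logarithmic factors.

## 6 Conclusion

We showed that the variance width determines the circuit size needed to approximate a spanning tree distribution, up to logarithmic terms in the exponent. In particular, the separation of Martens and Medabalimi persists at error exponentially close to one.

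The results have three limits. The constant $c$ that our proof gives is very small. The general upper bound uses negative parameters, and we do not know whether monotone circuits attain it for all weights, although they do for the families in Sections 5.1 and 5.2. Finally, the lower bound does not cover circuits that are both signed and unstructured.

## A Proof of Lemma 3.2

Expand the output $f$ as a sum over proof trees. A proof tree starts at the output and takes one child of each sum gate and both children of each product gate. Its distinct scopes form a vtree, and it contains each gate at most once.

**Monotone circuits.** Every proof tree contributes a nonnegative function. By Definition 3.1, it contains a gate whose scope $A$ has $v(A)\ge w(G)$. For such a gate $g$, let $f^{(g)}$ be the sum over the proof trees containing $g$. Then
$$0\le f^{(g)}\le f\le\sum_gf^{(g)}.$$
The part of a proof tree below $g$ can be chosen independently of the rest, so $f^{(g)}$ is a nonnegative function of $x_A$ times a nonnegative function of $x_B$. After division by $\sum_xf(x)$, it is a product measure of mass at most one. It is therefore bounded by a product distribution.

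**Structured circuits.** Choose a node $A$ of the vtree with $v(A)\ge w(G)$. Every proof tree contains a unique topmost gate of scope $A$. Grouping by this gate shows that the matrix $Q(x_A,x_B)$ has rank $r\le s$.

Among the vectors $Q(\cdot\mid x_A)$ with $Q_A(x_A)>0$, choose $\beta_1,\dots,\beta_r$ spanning the largest $r$-dimensional volume. By Cramer's rule, each of the other vectors is a combination of these with coefficients in $[-1,1]$. Since $\beta_j\ge0$, we obtain $Q\le\sum_jQ_A\otimes\beta_j$. ∎

## B Proof of Lemma 3.3

Write $v=v(A)$ and $\nu=\mu_A\otimes\mu_B$.

**Reduction to connectivity.** Let $\Psi(a,b)=\sqrt{\mu(a\cup b)}$ for $a\subseteq A$ and $b\subseteq B$. This matrix is nonnegative, so $\Phi=\|\Psi\|_{\rm op}^2$. Hence
$$\Phi^2\le\operatorname{tr}\big((\Psi\Psi^\top)^2\big)=\sum_{a,a',b,b'}\Psi(a,b)\Psi(a,b')\Psi(a',b)\Psi(a',b').$$
A term vanishes unless all four unions are spanning trees. In that case it equals $\mu(a\cup b)\mu(a'\cup b')$, because the weights multiply over edges. Therefore
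$$\Phi^2\le\nu(F\text{ is a spanning tree}).\tag{3}$$

**Many small components after a tilt.** Let $\mu^-$ be the tree distribution with the weights in $A$ halved, and let $\nu^-=\mu^-_A\otimes\mu_B$. The tilt replaces each Bernoulli mean $\lambda_j$ by $\lambda_j/(2-\lambda_j)$, a decrease of at least $\lambda_j(1-\lambda_j)/2$. Thus $\mathbb E_{\nu^-}|F|\le n-1-v/2$. The graph $(V,F)$ has at least $n-|F|$ components, so under $\nu^-$ it has at least $1+v/2$ in expectation.

Put $\ell=8K$. Let $\mathcal C$ be the family of nonempty proper vertex sets that are connected in $G$ and touch at most $\ell$ edges of $G$. Each edge touches at most two components of $(V,F)$. If $v\ge1$, at most $2m/\ell\le v/4$ components touch more than $\ell$ edges. If $v<1$, none do, since $m\le K$. Discarding these and the possible component $V$ gives
$$\sum_{C\in\mathcal C}\nu^-(F\cap\partial C=\emptyset)\ge v/4.$$

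**Undoing the tilt.** Let $S\subseteq A$ and $g(T)=2^{-|T\cap(A\setminus S)|}$. Both $g$ and $\mathbf 1\{T\cap S=\emptyset\}$ are decreasing, and they depend on disjoint coordinates. By negative association,
$$\mu^-(T\cap S=\emptyset)=\frac{\mathbb E_\mu[\mathbf 1\{T\cap S=\emptyset\}\,g]}{\mathbb E_\mu[2^{-|T\cap S|}g]}\le2^{|S|}\mu(T\cap S=\emptyset).$$
Taking $S=A\cap\partial C$ yields
$$\sum_{C\in\mathcal C}\nu(F\cap\partial C=\emptyset)\ge2^{-\ell}v/4.\tag{4}$$

**Selecting disjoint boundaries.** A vertex $u$ belongs to at most $2^\ell$ members of $\mathcal C$. To see this, explore $C$ from $u$. Repeatedly take the first undecided vertex adjacent to an accepted vertex, and record whether it lies in $C$. Each decision uses a different edge touching $C$. The records therefore form a prefix-free code with words of length at most $\ell$.

Each edge thus lies in $\partial C$ for at most $2^{\ell+1}$ sets $C\in\mathcal C$. Greedy coloring splits $\mathcal C$ into at most $\ell2^{\ell+1}$ classes, each with pairwise disjoint boundaries. By (4), some class $\mathcal C'$ has
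$$\sum_{C\in\mathcal C'}\nu(F\cap\partial C=\emptyset)\ge\frac{v}{8\ell4^\ell}.$$
A spanning tree meets every $\partial C$. These are increasing events on disjoint coordinates, so negative association of $\nu$ gives
$$\nu(F\text{ is a spanning tree})\le\prod_{C\in\mathcal C'}\nu(F\cap\partial C\ne\emptyset)\le\exp\Big(-\frac v{8\ell4^\ell}\Big).$$
By (3), the lemma holds with $c_1=1/(16\ell4^\ell)$. ∎

## C Proof of Lemma 3.4

By symmetry, assume $e\in A$. Put $N=|T\cap A|-\mathbb E|T\cap A|$ and $p=\mathbb Ex_e$.

**Two moments.** Multiply the weights in $A$ by $\exp(t)$. By (1), the marginal of $e$ becomes
$$p(t)=\sum_j\phi_j(e)^2\,\frac{\lambda_j\exp(t)}{1-\lambda_j+\lambda_j\exp(t)},$$
where the $\phi_j$ are orthonormal eigenvectors of $Y_A$. Differentiating once and twice at zero gives
$$\mathbb E[(x_e-p)N]=\sum_j\phi_j(e)^2\lambda_j(1-\lambda_j)=(Y_A-Y_A^2)_{ee}=a_e\le\tfrac14,$$
$$\big|\mathbb E[(x_e-p)N^2]\big|=\Big|\sum_j\phi_j(e)^2\lambda_j(1-\lambda_j)(1-2\lambda_j)\Big|\le a_e.$$

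**The observation.** Let $y=x_e$ if $p\le1/2$, and $y=1-x_e$ otherwise. Then $q=\mathbb Ey\le1/2$. Given $T$, report *remove* with probability $(1-y)/2$ and *keep* with probability $(1+y)/2$.

The outcome *remove* has probability $(1-q)/2\ge1/4$. Its posterior is the tree distribution with $e$ deleted if $p\le1/2$, and with $e$ contracted otherwise. A deleted edge is not a bridge, so the graph stays connected. The posterior after *keep* is the tree distribution with $\omega_e$ doubled or halved, respectively.

Both posteriors have density $1+r(y-q)$ with respect to $\mu$, where $r=-1/(1-q)$ for *remove* and $r=1/(1+q)$ for *keep*. Thus $|r|\le2$ and $\mathbb Er=0$. The change in variance is
$$\delta=r\,\mathbb E_\mu[(y-q)N^2]-r^2a_e^2.$$
Hence $|\delta|\le2a_e+4a_e^2\le3a_e$ and $-4a_e^2\le\mathbb E\delta\le0$.

**Monotonicity.** Apply the same observation to a product distribution $\alpha\otimes\beta$. It depends only on $x_A$, so each posterior is a product $\alpha_o\otimes\beta$. Let $\pi_o$ and $\pi'_o$ be the probabilities of outcome $o$ under $\mu$ and $\alpha\otimes\beta$. By Cauchy–Schwarz,
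$$\mathrm{BC}(\mu,\alpha\otimes\beta)=\sum_o\sqrt{\pi_o\pi'_o}\ \mathrm{BC}(\mu_o,\alpha_o\otimes\beta)\le\Big(\sum_o\pi_o\Phi_o\Big)^{1/2},$$
where $\Phi_o$ is the value of $\Phi$ for $\mu_o$. Dropping a constant coordinate does not change $\Phi_o$. So $\Phi(G,A)\le\mathbb E\Phi(G',A')$. ∎

## D Proof of Theorem 3.5

Let $h(v,m)=v+Kv^2/m$, with $h(0,0)=0$, and let $c_0=c_1/(1+K/4)$. Define
$$R(G,A)=\Phi(G,A)\exp\big(c_0\,h(v(A),m)\big).$$
Let $R_m$ be its supremum over all connected weighted graphs with $m$ edges and all cuts. This is finite because $\Phi\le1$ and $v\le m/4$. Since $h\ge v$, it suffices to prove $R_m\le1$. We use induction on $m$, starting from $R_0=1$.

Fix an instance with $m$ edges and variance $v$. If $m\le K\max\{v,1\}$, then Lemma 3.3 and $h\le(1+K/4)v$ give $R(G,A)\le1$.

Otherwise $m>K$ and $\rho=v/m<1/K$. Apply Lemma 3.4 to an edge with $a_e\le2\rho$, and let $\iota$ indicate that the edge is removed. Then
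$$|\delta|\le6\rho\le v/2,\qquad -16\rho^2\le\mathbb E\delta\le0,\qquad \mathbb E\iota\ge1/4.$$
We have $1/(m-\iota)\ge1/m+\iota/m^2$. Also, $(v+\delta)^2$ is at least $v^2+2v\delta$ and at least $v^2/4$. Therefore
$$h(v+\delta,m-\iota)-h(v,m)\ \ge\ D:=(1+2K\rho)\delta+\tfrac K4\iota\rho^2.$$
Since $K\rho<1$ and $K=1024$,
$$|D|\le19\rho,\qquad \mathbb ED\ge-48\rho^2+64\rho^2=16\rho^2.$$
Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $c_0\le1/23$, we obtain
$$\mathbb Ee^{-c_0D}\le1-16c_0\rho^2+361c_0^2\rho^2\le1.$$

Put $\theta=\mathbb E[(1-\iota)e^{-c_0D}]$. Then $\theta\le\frac34e^{19c_0\rho}\le\frac45$ and $\mathbb E[\iota e^{-c_0D}]\le1-\theta$. Lemma 3.4 and the induction hypothesis give
$$R(G,A)\le\mathbb E\big[e^{-c_0D}R(G',A')\big]\le(1-\theta)R_{m-1}+\theta R_m\le1+\tfrac45\max\{R_m-1,0\}.$$
The last bound holds in both cases. Taking the supremum gives $R_m-1\le\frac45\max\{R_m-1,0\}$, so $R_m\le1$. ∎

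## E Proof of Theorem 3.7

Fix a vtree of width $w=w(G)$, and order the edges along its leaves. Put $\psi(T)=\det U_T$ if $|T|=n-1$, and $\psi(T)=0$ otherwise. Then $\psi^2=\mu$ and $\|\psi\|_2=1$.

**One cut.** A node $A$ is an interval in this order. Moving the rows of $T\cap A$ to the top of $U_T$ changes the determinant by a sign. This sign depends only on $T\cap B$, because $|T\cap A|=n-1-|T\cap B|$. It therefore does not affect the singular values of the matrix $\psi(x_A,x_B)$.

Rotate the columns $u_j$ of $U$ so that $U_A^\top U_A=\operatorname{diag}(\lambda_j)$. This changes $\psi$ by at most a global sign, and gives $U_B^\top U_B=\operatorname{diag}(1-\lambda_j)$. Expanding the exterior product of the columns $u_j=u_j^A+u_j^B$ gives
$$\sum_{J\subseteq[n-1]}\pm\Big(\bigwedge_{j\in J}u_j^A\Big)\otimes\Big(\bigwedge_{j\notin J}u_j^B\Big).$$
The left factors are mutually orthogonal, and so are the right factors. The squared singular values are thus $\prod_{j\in J}\lambda_j\prod_{j\notin J}(1-\lambda_j)$, the probabilities of a vector of independent Bernoulli variables.

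Let $X$ count the coordinates where this vector differs from its mode. Then $\mathbb EX=\sum_j\min\{\lambda_j,1-\lambda_j\}\le2w$. For $t=\lceil3w+2\log_2(4m/\varepsilon)\rceil$,
$$\Pr(X>t)\le2^{-t}\,\mathbb E2^X\le2^{-t}e^{2w}\le\big(\varepsilon/(4m)\big)^2.$$
At most $r=n^t$ vectors have $X\le t$. So there is an orthogonal projection $P_A$ of rank at most $r$, acting on functions of $x_A$, with $\|\psi-(P_A\otimes I)\psi\|_2\le\varepsilon/(4m)$.

**All cuts.** Set $\Pi_A=P_A$ at a leaf, and $\Pi_A=(\Pi_{A_1}\otimes\Pi_{A_2})P_A$ at a node with children $A_1,A_2$. Let $\psi'=\Pi_E\psi$. The operator $\Pi_E$ is a product of $2m-1$ of these projections, so telescoping gives $\|\psi-\psi'\|_2\le\varepsilon/2$. For $\hat\psi=\psi'/\|\psi'\|_2$ and $Q=\hat\psi^2$,
$$\mathrm{TV}(\mu,Q)\le\tfrac12\|\psi-\hat\psi\|_2\,\|\psi+\hat\psi\|_2\le\varepsilon.$$

Let $W_A$ be spanned by the pointwise products of two functions in the range of $\Pi_A$. Then $\dim W_A\le r^2$, $W_A\subseteq W_{A_1}\otimes W_{A_2}$, and $Q\in W_E$. A basis of $W_A$ can be computed from bases at its children with $O(r^6)$ gates. This gives a structured circuit of size $O(mr^6)$. ∎

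## F Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** For $f:V\to\mathbb R$, let $\mathcal E_A(f)=\sum_{e=uu'\in A}\omega_e(f(u)-f(u'))^2$. The eigenvalues $\lambda_j$ of $U_A^\top U_A$ are the min-max values of $\mathcal E_A/(\mathcal E_A+\mathcal E_B)$ on functions modulo constants. Reweighting changes $\mathcal E_A/\mathcal E_B$ by a factor of at most $\kappa$. By the Courant–Fischer theorem, the same holds for each $o_j=\lambda_j/(1-\lambda_j)$, and the eigenvalues $0$ and $1$ are unchanged. Finally, $\lambda_j(1-\lambda_j)=o_j/(1+o_j)^2$, and the logarithm of this expression is $1$-Lipschitz in $\ln o_j$. ∎

**Lemma 4.2.** Let $J_A$ be the coordinate projection onto $A$, and let $X=(I-Y)J_AY$. Then $\|X\|_F^2=\operatorname{tr}(Y_A-Y_A^2)=v(A)$. Since $Yb_u=b_u$, we have $Xb_u=(I-Y)b_u^A$. The matrix $\sum_ub_ub_u^\top$ has the same nonzero eigenvalues as the Laplacian, so its norm is at most $2\Delta$. Hence $\sum_u\|Xb_u\|^2\le2\Delta v(A)$. ∎

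## G Proof of Theorem 4.3

Let $t(A)=\operatorname{rank}U_A+\operatorname{rank}U_B-(n-1)$. The branchwidth $\mathrm{bw}$ is defined as in Definition 3.1, with $v(A)$ replaced by the number of vertices incident to both $A$ and $B$. We use two published facts.

- For treewidth $k\ge2$, we have $\frac23(k+1)\le\mathrm{bw}\le k+1$ (Robertson and Seymour, 1991).
- For a simple graph containing a cycle, $\mathrm{bw}$ equals the branchwidth of its cycle matroid, which is $1+\min_{\mathcal T}\max_{A\in\mathcal T}t(A)$ (Hicks and McMurray, 2007; Mazoit and Thomassé, 2007).

**Upper bound.** Exactly $t(A)$ eigenvalues of $U_A^\top U_A$ lie strictly between $0$ and $1$. So $v(A)\le t(A)/4$, and $w(G)\le k/4$.

**General lower bound.** Every vtree has a node $A$ with $t=t(A)\ge(2k-1)/3\ge k/2$. Consider the map $z\mapsto(\langle z,b_u^A\rangle)_{u\in V}$ on the cycle space. Its kernel is the direct sum of the cycle spaces of $A$ and $B$, so its rank is $t$.

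Choose $t$ signed fundamental cycles of a fixed spanning tree whose images are linearly independent. Let $Z$ have these cycles as columns, and let $M$ have their images as columns. The matrix $M$ is integral with full column rank, so $\det(M^\top M)\ge1$. The matrix $Z$ is totally unimodular and has at most $n-1+t\le2n$ nonzero rows. By Cauchy–Binet,
$$\det(Z^\top Z)\le\binom{2n}t\le(2en/t)^t.$$
Apply Lemma 4.2, project further onto the column space of $Z$, and use the inequality of arithmetic and geometric means:
$$2\Delta v(A)\ge\operatorname{tr}\big((Z^\top Z)^{-1}M^\top M\big)\ge t\left(\frac{\det M^\top M}{\det Z^\top Z}\right)^{1/t}\ge\frac{t^2}{2en}.$$
Thus $v(A)\ge k^2/(16e\Delta n)\ge k^2/(44\Delta n)$.

**Short cycles.** Every vtree has a node $A$ with at least $2k/3$ vertices incident to both sides. At each such vertex $u$, some signed cycle $z$ of length at most $L$ enters through $A$ and leaves through $B$. Then $|\langle z,b_u^A\rangle|=1$ and $\|z\|^2\le L$, so $\|(I-Y)b_u^A\|^2\ge1/L$. Lemma 4.2 gives $v(A)\ge k/(3\Delta L)$. ∎

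## H Proof of Theorem 5.2

Take a cubic expander $H$ with $\Theta(k)$ vertices. It has treewidth $\Theta(k)$ and a breadth-first spanning tree $T_0$ of depth $O(\log k)$. Form $G$ by replacing every edge outside $T_0$ with a path of length $L$. This preserves treewidth and gives $n=\Theta(kL)$.

**Exact representation.** In an exact circuit for $G$, fix all but one variable of each path to $1$. The result is an exact circuit of the same kind for the uniform spanning tree of $H$. Theorems 3.6 and 4.3 give $S_0(G)\ge2^{\Omega(k)}$.

**Approximation.** A spanning tree of $G$ omits at most one edge of each path. Its complete paths and its edges in $T_0$ form a spanning tree $T_H$ of $H$. The law of $T_H$ is the tree distribution with weight $1$ on $T_0$ and $1/L$ elsewhere. Given $T_H$, the omitted edges of the other paths are uniform and independent. This conditional law has a monotone circuit of size $O(n)$.

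The probability that an edge is in $T_H$ is its weight times the effective resistance between its endpoints. That resistance is at most their distance in $T_0$. Hence $|T_H\setminus T_0|$ has mean
$$\eta=O(k\log k/L)=O\big((k^2/n)\log k\big).$$
It is distributed as a sum of independent Bernoulli variables, so it exceeds $j=\lceil2\eta+\log_2(1/\varepsilon)\rceil$ with probability at most $2^{-j}e^\eta\le\varepsilon$.

Only $k^{O(j)}$ trees of $H$ have at most $j$ edges outside $T_0$. The mixture of their conditional circuits is within total variation $\varepsilon$ of $\mu$ and has size $n\cdot k^{O(j)}$. ∎
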